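\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{braket}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}

\newcommand{\tO}{\widetilde{O}}
\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sc}{Sc}

\begin{document}

\title{Quantum Laplacian Inversion in Polylogarithmic Time\\ after Near-Linear Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical Laplacian solvers run in near-linear time even on badly conditioned systems, whereas quantum linear system algorithms pay a power of the condition number. We show that classical preconditioning can be compiled into a short quantum circuit. For any undirected graph with $n$ nodes, $m$ edges and polynomially bounded weights, $\tO(m)$ classical preprocessing yields a circuit of $\polylog(n)$ gates and QRAM queries that projects onto the space of electrical flows. As a result, the pseudoinverse of every symmetric diagonally dominant matrix with $O(\log n)$-bit entries has a block-encoding of polylogarithmic cost, with normalization optimal up to a constant. After $\tO(m)$ preprocessing we can also prepare the electrical flow state between any two nodes in polylogarithmic time, and $\epsilon$-approximate their effective resistance in time $\tO(1/\epsilon)$.

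Quantum sparsification makes the preprocessing sublinear in $m$, at the price of slower circuits. Given sorted adjacency lists, we then approximate one effective resistance in total time $\tO(\sqrt{mn}+\sqrt{m/\epsilon})$ for $\epsilon\geq 1/m$, and all $n$ Laplacian eigenvalues to relative error $\epsilon$ in total time $\tO(\sqrt{mn/\epsilon})$ for $\epsilon\geq n/m$. We prove that both bounds are optimal up to polylogarithmic factors. The first answers, for effective resistance, a question of Apers and de Wolf.
\end{abstract}

\section{Introduction and Summary}

Let $L$ be the Laplacian of a graph with $n$ nodes and $m$ edges. There are two well-known fast ways to solve $Lx=b$. The classical solver of Spielman and Teng~\cite{ST14} takes time $\tO(m)$. It is insensitive to the condition number $\kappa$ of $L$, because it first builds a preconditioner out of graph sparsifiers. The quantum algorithm of Harrow, Hassidim and Lloyd~\cite{HHL09} acts on a state $\ket{b}$ and depends only logarithmically on the dimension, but it and its successors pay a power of $\kappa$. For Laplacians this is a severe restriction. A path already has $\kappa=\Theta(n^2)$, and edge weights can make $\kappa$ much larger.

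Apers and de Wolf~\cite{AdW20} connected these two lines of work with an optimal quantum algorithm that builds an $\epsilon$-spectral sparsifier in time $\tO(\sqrt{mn}/\epsilon)$. This gave speedups for Laplacian systems, effective resistances and eigenvalues. In their approach the quantum computer shrinks the graph, and the linear algebra is then done classically. Nothing is gained on sparse graphs, and each answer inherits the error of the sparsifier.

One would like instead to use sparsifiers as classical solvers do, as a preconditioner, and to use it \emph{inside} the quantum algorithm. Quantum preconditioning has been studied since the work of Clader, Jacobs and Sprouse~\cite{CJS13}. The constructions with proven guarantees that we know of need special structure, such as a known eigenbasis or a regular grid. We give one for arbitrary undirected graphs with polynomially bounded weights.

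\subsection{Main Result and Applications}

All our results assume a classical-write, quantum-read memory (QRAM), as in~\cite{AdW20}, and nonzero edge weights between $n^{-O(1)}$ and $n^{O(1)}$. An \emph{$\alpha$-encoding} (block-encoding) of a matrix $X$ is a quantum circuit whose unitary contains $X/\alpha$ as a block, up to an arbitrarily small inverse-polynomial error.

Write $L=CC^T$, with $C$ the weighted node-edge incidence matrix of the graph $G$. Our central object is the projector
\[
\Pi_G=C^TL^+C,
\]
which maps any flow to the electrical flow with the same sources and sinks.

\begin{theorem}[Quantum projection]\label{thm:main}
Let $G$ be an explicitly given undirected graph with $n$ nodes, $m\geq n$ edges and polynomially bounded weights. A classical algorithm running in time $\tO(m)$ fills a QRAM and outputs a circuit of $\polylog(n)$ gates and QRAM queries that, with high probability, is a $1$-encoding of $\Pi_G$.
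\end{theorem}

There is no assumption on the degrees, the geometry or the spectral gap. The inverse is obtained from a block of such a projector, and this extends to all symmetric diagonally dominant (SDD) matrices.

\begin{theorem}[Inverting SDD matrices]\label{thm:sdd}
Let $A$ be an explicitly given $n\times n$ SDD matrix with at most $m\geq n$ nonzero entries. Let these entries and the parameters $\sigma,\tau>0$ be $O(\log n)$-bit fixed-point numbers. Classical preprocessing in time $\tO(m)$ yields, with high probability,
\begin{itemize}
\item an $O(\|A^+\|)$-encoding of the pseudoinverse $A^+$,
\item a $1$-encoding of the resolvent $\sigma(\sigma I+A)^{-1}$, and
\item a $2$-encoding of the heat kernel $e^{-\tau A}$,
\end{itemize}
each using $\polylog(n)$ gates and QRAM queries.
\end{theorem}

In the terminology of Tong, An, Wiebe and Lin~\cite{TAWL21}, near-linear preprocessing makes every such matrix \emph{fast-invertible}. Given a circuit for a unit vector $\ket{b}$, we obtain the state proportional to $A^+b$ from $O(\|A^+\|/\|A^+b\|)$ rounds of amplitude amplification. This factor can still be as large as $\kappa$ for some $b\in\im A$, and it cannot be avoided in general when $\ket b$ comes from a black box~\cite{LS24}. The result also covers finite element matrices on unstructured shape-regular meshes with high-contrast coefficients (Corollary~\ref{cor:fem}).

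No such factor arises for the most common right-hand side, a unit current from $s$ to $t$. Let $f_{s,t}$ be the corresponding electrical flow, so that $R_{s,t}=\|f_{s,t}\|^2$ is the effective resistance. The next theorem handles all pairs at once, and it also allows preprocessing in time sublinear in $m$.

\begin{theorem}[Flows and resistances]\label{thm:tradeoff}
Let $G$ be a simple connected graph with polynomially bounded weights, given by sorted adjacency lists, and let $n\leq K\leq m$. After quantum preprocessing in time $\tO(\sqrt{mK})$, with high probability we can
\begin{itemize}
\item apply a $1$-encoding of $\Pi_G$ in time $\tO(\sqrt{m/K})$,
\item prepare the state proportional to $f_{s,t}$, for any $s\neq t$, in time $\tO(\sqrt{m/K})$, and
\item approximate $R_{s,t}$ to relative error $\epsilon$, for any $s\neq t$, in time $\tO(\sqrt{m/K}/\epsilon)$.
\end{itemize}
For $K=m$ the preprocessing is classical and the lists need not be sorted. For other $K$ and unsorted lists of length at most $\Delta$, the same holds with $\sqrt{m/K}+\sqrt{\Delta}$ in place of $\sqrt{m/K}$.
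\end{theorem}

The preprocessing pays for itself when the circuit is called many times within one computation. This settles the quantum complexity of two problems with classical input and output. In both statements the graphs are simple, the weights are polynomially bounded, and $2n\leq m\leq\binom n2$.

\begin{theorem}[Effective resistance]\label{thm:res}
Let $1/m\leq\epsilon\leq 1/10$. Given sorted adjacency lists of a connected graph, $R_{s,t}$ can be approximated to relative error $\epsilon$ in quantum time $\tO(\sqrt{mn}+\sqrt{m/\epsilon})$. With unsorted lists, time $\tO(\sqrt{mn})$ suffices if $\epsilon\geq1/\sqrt m$. In both models $\Omega(\sqrt{mn}+\sqrt{m/\epsilon})$ queries are necessary.
\end{theorem}

Apers and de Wolf asked whether their $\widetilde\Omega(\sqrt{mn}/\epsilon)$ lower bound for sparsification extends to applications such as effective resistance. For effective resistance it does not. In their model, and for all $\sqrt{n/m}\leq\epsilon\leq 1/10$, the complexity is $\widetilde\Theta(\sqrt{mn})$.

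\begin{theorem}[Laplacian spectrum]\label{thm:spec}
Let $\epsilon\leq 1/10$. Given sorted adjacency lists, all $n$ eigenvalues of the Laplacian, with multiplicities, can be approximated to relative error $\epsilon$ in quantum time $\tO(\sqrt{mn/\epsilon}+n/\epsilon)$. With unsorted lists, time $\tO(\sqrt{mn}/\epsilon)$ suffices if $\epsilon\geq\sqrt{n/m}$. For $\epsilon\geq n/m$, in both models $\Omega(\sqrt{mn/\epsilon})$ queries are necessary.
\end{theorem}

The whole spectrum thus costs no more than the bound of~\cite{AdW20} for the smallest nonzero eigenvalue. On sparse graphs the time drops from $\tO(n^2/\epsilon^2)$ to $\tO(n/\epsilon)$. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\def\arraystretch{1.4}
\begin{tabular}{|l|c|c|}
\hline
& Apers and de Wolf~\cite{AdW20} & This work\\
\hline
One effective resistance & $\tO(\sqrt{mn}/\epsilon)$ & $\widetilde\Theta(\sqrt{mn})$\\
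\hline
Resistance oracle: preprocessing & $\tO(\sqrt{mn}/\epsilon+n/\epsilon^4)$ & $\tO(\sqrt{mK})$\\
Resistance oracle: query & $\tO(1/\epsilon^2)$ & $\tO(\sqrt{m/K}/\epsilon)$\\
\hline
All $n$ eigenvalues & $\tO(n^2/\epsilon^2)$ & $\widetilde\Theta(\sqrt{mn/\epsilon})$\\
\hline
\end{tabular}
\caption{Quantum time for $\sqrt{n/m}\leq\epsilon\leq1/10$ and any $K\in[n,m]$. Our bounds assume polynomially bounded weights and, except in the first row, sorted adjacency lists.}\label{tab}
\end{table}

\subsection{Quantum Algorithm}

We start from the solver of Peng and Spielman~\cite{PS14}. It repeatedly squares the random walk and sparsifies the result. The spectral gap grows by a constant factor each time, so after $O(\log n)$ levels the system is well conditioned. A demand vector is passed from one level to the next by a sparse matrix of norm $\sqrt2$. Multiplying encodings of these matrices gives a normalization polynomial in $\kappa$, and nothing is gained.

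We therefore pass \emph{flows} between the levels. A demand is represented by a flow that routes it, in coordinates where squared norm equals energy. We construct a map from the flows of one level to the flows of the next that has the right effect on demands, and that increases energy by a factor of at most $1+O(1/\log n)$. The map only reroutes flow inside cliques and expanders. These are well conditioned, so it has a short circuit, and singular value amplification brings the normalization of this circuit down to $1+O(1/\log n)$. When we compose the levels, their costs add and their normalizations multiply to a constant.

The projector turns any inequality $L_H\preceq L_G$ into a short circuit that moves flows from $H$ to $G$. We prepare $f_{s,t}$ by moving the flow on a single edge up a tree of approximate Schur complements. For sublinear preprocessing we use the algorithm of~\cite{AdW20}, with constant error, to find a sparse graph into which the flows of $G$ can be moved by a local rule. The resulting circuit still queries $G$, so its accuracy is not limited by that of the sparsifier.

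\subsection{Matching Lower Bounds}

Our hard instances have a known edge set and hidden weights. One effective resistance can reveal the parity of $\Omega(n)$ signs, each hidden among $\Omega(m/n)$ edges. It can also distinguish $k\approx1/\epsilon$ hidden edges from $k+1$. One eigenvalue can count how many of $\Omega(n)$ nodes have degree $k$ rather than $k+1$. In each case we apply the adversary method of Ambainis~\cite{Amb02}.

\subsection{Prior Work}

\emph{Quantum preconditioning.} Tong et al.~\cite{TAWL21} give fast inversion for classes such as diagonal matrices and normal matrices with an efficiently implementable eigenbasis. Orsucci and Dunjko~\cite{OD21} reduce $\kappa$ to $\sqrt\kappa$ for certain positive definite systems. The loss in normalization from encoding a preconditioner as a separate factor is studied in~\cite{LS25}. The closest work to ours is by Deiml and Peterseim~\cite{DP24}, who implement the BPX multilevel preconditioner for finite elements on Cartesian grids. They avoid the loss by encoding the preconditioned gradient directly, and our use of flows follows the same principle. Suresh~\cite{Sur26} treats periodic two-phase problems, at a cost that depends on the contrast of the coefficients. These constructions exploit a regular grid, and in return they need no preprocessing of the whole matrix.

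\emph{Projecting onto flows.} The reflection $I-2\Pi_G$ through the circulation space is the main step of the $st$-connectivity span program. It has been implemented at a cost that depends on the spectral gap~\cite{JK17,JJKP18}, or on the depth of a tree-parallel decomposition of the graph~\cite{Cor25}. If all $m^2$ entries of $\Pi_G$ are computed and stored, a polylogarithmic circuit can also be derived from the localization theorem of Schild, Rao and Srivastava~\cite{SRS18} and the walk of Childs~\cite{Chi10}. Such preprocessing is too slow for our applications.

\emph{Resistances.} Span programs and quantum walks estimate resistances at a cost that multiplies a power of $1/\epsilon$ by a graph parameter, such as the square root of a commute or escape time~\cite{IJ19,Pid19,ARZ26}. This parameter can be polynomial in $n$. The classical methods for many resistances in~\cite{SS11,CGP18} have a preprocessing time that grows polynomially in $1/\epsilon$.

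\emph{Ideas that we borrow.} Besides the squaring chain of~\cite{PS14}, we use Szegedy's walk~\cite{Sze04} and sparsification by expander decomposition~\cite{ST11}. Certifying a spectral inequality by a map between flows is the basis of support theory~\cite{BH03}, and routing into a sparsifier one expander at a time appears in~\cite{KLOS14}. The tree of Schur complements is from~\cite{DKP17}. The idea of storing large amplitudes and amplifying the small ones is from~\cite{Ham22,vAGN24}.

\subsection{Open Questions}
\begin{itemize}
\item The question of~\cite{AdW20} also mentions minimum cut. Can its value be $\epsilon$-approximated in time $\tO(\sqrt{mn}+\sqrt{m/\epsilon})$?
\item Do the bounds of Theorems~\ref{thm:res} and~\ref{thm:spec} for sorted lists hold in full for unsorted lists?
\item Does Theorem~\ref{thm:sdd} extend to directed Laplacians or to connection Laplacians?
\end{itemize}

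\subsection{Roadmap}
Section~\ref{sec:prelim} collects our tools. Section~\ref{sec:proj} proves Theorem~\ref{thm:main}. Section~\ref{sec:flows} prepares flow states, and Section~\ref{sec:sub} makes the preprocessing sublinear, which proves Theorem~\ref{thm:tradeoff}. The lower bounds are in Section~\ref{sec:lb}. Section~\ref{sec:app} proves Theorem~\ref{thm:sdd} and the upper bounds of Theorems~\ref{thm:res} and~\ref{thm:spec}.

\section{Preliminaries}\label{sec:prelim}

We assume that $n$ is large, $m\leq n^{O(1)}$ and $\epsilon\geq n^{-O(1)}$. The notation $\tO$ hides factors $\polylog(n)$, and ``with high probability'' means with probability $1-\tO(1/n)$. When a routine is applied to a smaller graph, $n$ keeps its original meaning in logarithms, failure probabilities and bounds on weights. Our classical randomized routines fail with probability $n^{-c}$, for a constant $c$ of our choice, and we condition on their success.

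\subsection{Computational Model and Quantum Algorithms}

Time counts elementary classical and quantum gates, input queries, classical writes to the QRAM and quantum reads from it. We use $\tO(1)$ qubits, except for $\tO(1/\epsilon)$ qubits in Theorem~\ref{thm:spec}.

Rows and columns of our matrices are labeled by strings of $\tO(1)$ bits, and unused labels are filled with zeros. An \emph{$\alpha$-encoding} of a real matrix $X$ is a circuit $U$ with $\bra{0,r}U\ket{0,c}=X_{rc}/\alpha$, where the first register holds $\tO(1)$ ancillas and $\alpha$ is known. A vector is treated as a matrix with one column. The \emph{cost} of an encoding is its running time, and the encoding is \emph{fast} if its cost is $\tO(1)$. We use the following rules from quantum singular value transformation.

\begin{fact}[\cite{GSLW19}]\label{fact:qsvt}
\leavevmode
\begin{enumerate}
\item[(a)] An $\alpha$-encoding of $X$ gives one of $X^T$, and of any submatrix with efficiently recognizable labels. Given $\alpha_i$-encodings of cost $t_i$ of $\tO(1)$ matrices, their product has a $\prod_i\alpha_i$-encoding and their sum a $\sum_i\alpha_i$-encoding, both of cost $\tO(\sum_it_i)$.
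\end{enumerate}
Now let $X$ have an $\alpha$-encoding of cost $t$.
\begin{enumerate}
\item[(b)] If $\|X\|\leq\rho$ and $0<\delta<1$, then $X$ has a $(1+\delta)\rho$-encoding of cost $\tO(t(1+\alpha/\rho)/\delta)$.
\item[(c)] If the nonzero singular values of $X$ are at least $\mu$, then $X^+$ has a $(2/\mu)$-encoding and the projector $X^+X$ has a $1$-encoding, both of cost $\tO(t\alpha/\mu)$.
\item[(d)] Let $\alpha=1$. If $p$ is a real polynomial with $|p|\leq1$ on $[0,1]$, then $p(X^TX)$ has a $1$-encoding of cost $\tO(t\deg p)$. If $X$ is symmetric, controlled $e^{iX}$ can be applied at cost $\tO(t)$.
\end{enumerate}
\end{fact}

These circuits are approximate, with error $\eta$ at an overhead of $\polylog(1/\eta)$. Errors add under (a). A transformation of degree $d$, as used in (b)--(d), turns an error $\eta$ in its input into an error $O(d\sqrt\eta)$~\cite{GSLW19}. We nest the rules only a \emph{constant} number of times, so inverse-polynomial precision at each stage gives any desired inverse-polynomial precision overall. We therefore argue about the exact matrices. The rotation angles for degree $d$ are computed once, in classical time $\tO(d^3)$~\cite{Haa19}. We always have $d\in\tO(1)$, except in Lemma~\ref{lem:T}.

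Amplitude estimation~\cite{BHMT02} with $\tO(1/\epsilon)$ calls to an $\alpha$-encoding of a vector $g$ gives $\|g\|$ up to additive error $\alpha\epsilon$. Repeated Grover search finds all of at most $k$ marked items among $N$ in time $\tO(\sqrt{Nk})$. Stored data enter our circuits through the following standard lemma.

\begin{lemma}\label{lem:stored}
Let $X$ be given as a list of its $z$ nonzero entries, and let its rows have Euclidean norm at most $1$. If each column has at most $k\in O(1)$ nonzero entries, then in time $\tO(z)$ we can build a fast $k$-encoding of $X$.
\end{lemma}
\begin{proof}
By splitting $X$ into a sum we may assume $k=1$. We encode $X^T$. With a binary tree of partial sums stored for each row~\cite{KP17}, we can map $\ket r\ket0$ to $\ket r\sum_cX_{rc}\ket c$ plus a term flagged by an ancilla. The column $c$ determines its row $r$, so a table lookup erases the first register. Finally we swap the two registers.
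\end{proof}

\subsection{Graphs, Queries and Flows}

Fix an orientation of the edges of $G=(V,E,w)$. The matrix $C_G\in\real^{V\times E}$ has the column $\sqrt{w_e}(\chi_u-\chi_v)$ for $e=(u,v)$, where $\chi_u=\ket u$ is a standard basis vector. Then $L_G=C_GC_G^T$ and $\Pi_G=C_G^+C_G$. A \emph{flow} is a vector $f\in\real^E$. It sends current $\sqrt{w_e}f_e$ along $e$, its \emph{energy} is $\|f\|^2$, and its \emph{demand} is $b=C_Gf$. The flow of least energy with this demand is $\Pi_Gf=C_G^+b$, and its energy is $b^TL_G^+b$. In particular $f_{s,t}=C_G^+(\chi_s-\chi_t)$. If all nonzero weights are at least $w$, then all nonzero eigenvalues of $L_G$ are at least $w/n^2$.

A \emph{transport} from $H$ to $G$ is a matrix $T$ with
\[
C_GT=C_H,
\]
where nodes missing from one of the graphs are added as isolated nodes. It maps each flow in $H$ to a flow in $G$ with the same demand. A first example is \emph{merging} parallel edges. If $e$ belongs to a parallel class of total weight $w$, send $\ket e$ to $\pm\sqrt{w_e/w}$ times the merged edge. By Lemma~\ref{lem:stored} this transport has a fast $1$-encoding, so we can merge parallel edges at no loss in normalization.

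With \emph{adjacency-list access} to a simple graph we can query, in superposition, the length $m_u$ of the list of $u$, and the neighbor and weight at position $i$ of this list. As in~\cite{AdW20}, listed edges may have weight zero, and $\sum_um_u=2m$. Connectivity refers to the edges of positive weight. The lists are \emph{sorted} if the neighbors appear in increasing order of their labels. This is the sparse-access model of quantum linear algebra, and it includes adjacency-matrix access as the case $m=\binom n2$.

\subsection{Sparsifiers and Expander Decompositions}

For a parameter $0<\delta\leq1/2$ we write
\[
L'\lhd L\qquad\text{if}\qquad(1-\delta)L\preceq L'\preceq(1-\delta/2)L.
\]
Scaling a $(\delta/4)$-spectral sparsifier by $1-3\delta/4$ gives this relation. Sampling with upper bounds on the effective resistances therefore gives the following.

\begin{fact}[\cite{SS11,KMP10}]\label{fact:sample}
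Let $H$ be a connected graph, let $\rho_e$ be an upper bound on the effective resistance of each edge $e$, and let $Z=\sum_ew_e\rho_e$. From $O(Z\log(n)/\delta^2)$ independent samples of the distribution $w_e\rho_e/Z$ we obtain a reweighted subgraph $H'$ with $L_{H'}\lhd L_H$. Each edge $e$ of $H'$ has weight $\Omega(\delta^2/(\rho_e\log n))$.
\end{fact}

With slightly more accurate sampling, the new weights can be rounded to $\tO(1)$ bits. All matrices below are defined in terms of the stored weights. The next fact combines the weighted expander decomposition of Saranurak and Wang with Cheeger's inequality.

\begin{fact}[{\cite[Theorems 1.2 and 4.1]{SW19}}]\label{fact:exp}
Let $H$ have weighted degrees $d_u$ and weight ratio at most $2^{O(\log^2n)}$. In time $\tO(|E(H)|)$ we can partition its non-isolated nodes into clusters such that the edges between clusters carry at most $1/6$ of the total weight, and every cluster $S$ satisfies
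\begin{equation}\label{eq:gap}
x^TL_{H[S]}\,x\;\geq\;\gamma\,\min_{c\in\real}\sum_{u\in S}d_u(x_u-c)^2\qquad\text{for all }x\in\real^S,
\end{equation}
where $\gamma=1/\polylog(n)$.
\end{fact}

\section{Quantum Projection Algorithm}\label{sec:proj}

Throughout this section $\delta\leq1/20$ and $\delta\in\Theta(1/\log n)$.

\subsection{Rerouting with Almost No Loss}

Our transports come from the following lemma. It is essential that the normalization is close to $1$. A constant loss at each of $\Theta(\log n)$ levels would give a polynomial loss overall.

\begin{lemma}[Rerouting]\label{lem:reroute}
Let $X$ and $Y$ have the same row set and fast $O(1)$-encodings. Suppose that $(1-\delta)XX^T\preceq YY^T$, and that the nonzero singular values of $Y$ are at least $1/\polylog(n)$. Then $T=Y^+X$ satisfies $YT=X$ and has a fast $e^{2\delta}$-encoding.
\end{lemma}
\begin{proof}
The inequality implies $\im X\subseteq\im Y$, so $YT=X$. It also implies
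\[
(1-\delta)\,TT^T\preceq Y^+YY^T(Y^+)^T\preceq I,
\]
and hence $\|T\|\leq(1-\delta)^{-1/2}\leq1+\delta$. Parts (a) and (c) of Fact~\ref{fact:qsvt} give a fast $\tO(1)$-encoding of $T$. Part (b) turns it into a fast $(1+\delta)^2$-encoding. A normalization can always be increased, and $(1+\delta)^2\leq e^{2\delta}$.
\end{proof}

\subsection{Squaring and Sparsifying}

In the next two lemmas $H$ is a simple graph on $V$ whose weights lie in $[\omega,1]$, for some $\omega$ with $2^{-\log^2n}\leq\omega\leq\delta/2$.

\begin{lemma}[Squaring]\label{lem:square}
Suppose that $L_H\preceq(1-\delta/2)I$, and let $A=I-L_H$. In time $\tO(n+|E(H)|)$ we can build a simple graph $H'$ on $V$, with weights at least $\omega/\polylog(n)$, and a fast $e^{2\delta}$-encoding of a matrix $T$, such that
\[
L_{H'}\lhd I-A^2\qquad\text{and}\qquad C_{H'}T=\frac{I+A}{\sqrt2}\,C_H.
\]
\end{lemma}
\begin{proof}
The matrix $A$ is symmetric and entrywise nonnegative, with row sums $1$. Its nonzero entries, including the diagonal, are at least $\omega$. On the space spanned by the pairs $\ket{v,u}$ with $A_{uv}>0$, define
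\[
Q\ket v=\sum_u\sqrt{A_{uv}}\ket{v,u},\qquad
J\ket{v,u}=\sqrt{A_{uv}}\ket u,\qquad
F\ket e=\frac{\ket{v,u}-\ket{u,v}}{\sqrt2}\quad\text{for }e=(u,v).
\]
Both $Q$ and $F$ are isometries, and direct calculation gives
\[
JJ^T=I,\qquad JQ=A,\qquad JF=C_H/\sqrt2,\qquad Q^TF=-C_H/\sqrt2.
\]
Let $P$ be the projector $I-QQ^T$ and let $X=PF$. Then
\begin{equation}\label{eq:X}
JX=\frac{I+A}{\sqrt2}\,C_H,\qquad JPJ^T=I-A^2,\qquad XX^T\preceq P.
\end{equation}
Lemma~\ref{lem:stored} applies to $Q^T$ and to $F$, so $X$ has a fast $O(1)$-encoding.

The matrix $P$ has one diagonal block $P_v$ for each node $v$. Let $a$ be the vector of the $k_v$ nonzero entries $a_u=A_{uv}$, and let $D_v=\diag(a)$. Then
\[
P_v=D_v^{-1/2}(D_v-aa^T)D_v^{-1/2}.
\]
Here $D_v-aa^T$ is the Laplacian of a clique with weights $a_ua_{u'}$ and effective resistances $1/a_u+1/a_{u'}$. If $k_v=1$ the block is zero. Otherwise we apply Fact~\ref{fact:sample} with these resistances, so that $Z=k_v-1$. The edge $\{u,u'\}$ must be drawn with probability $(a_u+a_{u'})/(k_v-1)$. As in~\cite{PS14}, we do not list the clique: we draw $u$ from $a$, and $u'\neq u$ uniformly. In time $\tO(k_v)$ we get a graph $H_v$ with $L_{H_v}\lhd D_v-aa^T$ and weights at least $\omega/\polylog(n)$.

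Let $Y=\bigoplus_vD_v^{-1/2}C_{H_v}$. Then $YY^T\lhd P$. The rows of $Y$ therefore have norm at most $1$, and Lemma~\ref{lem:stored} gives a fast $2$-encoding. Moreover, the nonzero singular values of $Y$ are at least $\sqrt{1-\delta}$, and $(1-\delta)XX^T\preceq YY^T$. Lemma~\ref{lem:reroute} gives a fast $e^{2\delta}$-encoding of a matrix $T$ with $YT=X$.

Let $H'$ be the union of the graphs $H_v$. Since $J$ acts on block $v$ as $D_v^{1/2}$, we have $C_{H'}=JY$. Thus $L_{H'}\lhd JPJ^T$ and $C_{H'}T=JX$, and both claims follow from~\eqref{eq:X}. Finally we merge parallel edges and compose $T$ with the merging transport.
\end{proof}

Squaring multiplies the number of edges by a polylogarithmic factor. The next lemma reduces it again.

\begin{lemma}[Sparsifying]\label{lem:sparsify}
In time $\tO(n+|E(H)|)$ we can build a simple graph $H'$ with $\tO(n)$ edges, weights at least $\omega/\polylog(n)$ and $L_{H'}\lhd L_H$, together with a fast $e^{2\delta}$-encoding of a transport from $H$ to $H'$.
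\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:exp}, remove the edges inside clusters, and repeat. The remaining weight drops by a factor $6$ per round, so no edges remain after $O(\log(n/\omega))\subseteq\tO(1)$ rounds. This partitions the edges into nonempty pieces $H_p$, on node sets $S_p$ with $\sum_p|S_p|\in\tO(n)$. Let $D_p$ be the diagonal matrix of the degrees $d_u\geq\omega$ that appear in~\eqref{eq:gap} for piece $p$.

For any $x$ and $c$, the Cauchy-Schwarz inequality gives
\[
(x_u-x_v)^2\leq(1/d_u+1/d_v)\big(d_u(x_u-c)^2+d_v(x_v-c)^2\big).
\]
By~\eqref{eq:gap}, the resistance between $u$ and $v$ in $H_p$ is therefore at most $(1/d_u+1/d_v)/\gamma$. With these bounds, Fact~\ref{fact:sample} has $Z\leq|S_p|/\gamma$. It gives a graph $H'_p$ with $\tO(|S_p|)$ edges, weights at least $\omega/\polylog(n)$ and $L_{H'_p}\lhd L_{H_p}$. Let $H'$ be the union of these graphs, and define
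\[
X=\bigoplus_pD_p^{-1/2}C_{H_p},\qquad Y=\bigoplus_pD_p^{-1/2}C_{H'_p},\qquad J\ket{p,u}=\sqrt{(D_p)_{uu}}\ket u.
\]
Then $JX=C_H$, $JY=C_{H'}$ and $YY^T\lhd XX^T$. The degree of $u$ in $H_p$ is at most $(D_p)_{uu}$, so the rows of $X$, and hence of $Y$, have norm at most $1$. Both matrices thus have fast $2$-encodings. By~\eqref{eq:gap}, the nonzero eigenvalues of $XX^T$ are at least $\gamma$, so those of $YY^T$ are at least $(1-\delta)\gamma$. Lemma~\ref{lem:reroute} gives $T$ with $YT=X$, and hence $C_{H'}T=C_H$.
\end{proof}

\subsection{The Projection Circuit}

Algorithm~\ref{alg} composes the two steps. Its first line scales all weights by a common factor, which does not change $\Pi_G$.

\begin{algorithm}[H]
\caption{Building an encoding of $\Pi_G$}\label{alg}
\begin{algorithmic}[1]
\State scale $G$ by $n^{-O(1)}$ so that $L_G\preceq I/2$, choose $\ell\in\Theta(\log n)$ large enough, and set $\delta=1/\ell$
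\State merge parallel edges to obtain $G_0$, and let $T_0$ be the merging transport
\For{$i=1,\dots,\ell$}
\State apply Lemma~\ref{lem:square} to $G_{i-1}$, and then Lemma~\ref{lem:sparsify}, to obtain $G_i$
\State let $T_i$ be the product of the two resulting maps
\EndFor
\State let $M_i=C_{G_i}T_i\cdots T_1T_0$ and $N=\sum_{i=0}^\ell M_i^TM_i$
\State return the encoding of $N^+N$ given by Fact~\ref{fact:qsvt}(c)
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L_i=L_{G_i}$ and $A_i=I-L_i$. The two lemmas give
\begin{equation}\label{eq:chain}
(1-\delta)^2(I-A_i^2)\preceq L_{i+1}\preceq(1-\delta/2)(I-A_i^2),\qquad M_{i+1}=\frac{I+A_i}{\sqrt2}M_i,
\end{equation}
and $M_0=C_G$. In particular $L_{i+1}\preceq(1-\delta/2)I$, as the next level requires. The smallest weight drops by at most a factor $\polylog(n)$ per level, so it stays above $2^{-O(\log n\log\log n)}\geq2^{-\log^2n}$. The lemmas thus apply at every level. The first level takes time $\tO(m)$ and each later level takes time $\tO(n)$.

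\emph{The last graph is well conditioned.} Since $I-A_i^2=L_i(2I-L_i)$ and $0\preceq L_i\preceq I$, all the $L_i$ have the same kernel. Let $\mu_i$ be the smallest nonzero eigenvalue of $L_i$. Then
\[
\mu_{i+1}\geq(1-\delta)^2\mu_i(2-\mu_i)\geq\min\{4\mu_i/3,\,1/2\}.
\]
As $\mu_0\geq n^{-O(1)}$, a suitable $\ell\in\Theta(\log n)$ gives $\mu_\ell\geq1/2$.

\emph{The matrix $N$ is well conditioned.} Fix a flow $f$ in $G$. Let $b_i=M_if\in\im L_i$ and $\mathcal E_i=b_i^TL_i^+b_i$, so that $\mathcal E_0=f^T\Pi_Gf$. The eigenvalues of $A_i$ on $\im L_i$ lie in $[0,1)$. For such $x$ we have
\[
\frac1{1-x}=\frac12+\frac{(1+x)^2}{2(1-x^2)}.
\]
Together with~\eqref{eq:chain} this gives
\[
\mathcal E_i=\tfrac12\|b_i\|^2+b_{i+1}^T(I-A_i^2)^+b_{i+1}\leq\tfrac12\|b_i\|^2+\mathcal E_{i+1}.
\]
Also $\mathcal E_\ell\leq2\|b_\ell\|^2$. Summing, we find $f^T\Pi_Gf\leq2\sum_i\|b_i\|^2=2f^TNf$, that is, $N\succeq\Pi_G/2$. Conversely, if $C_Gf=0$ then all $b_i$ vanish by~\eqref{eq:chain}, and $Nf=0$. So $N$ and $\Pi_G$ have the same kernel. It follows that $N^+N=\Pi_G$, and that the nonzero eigenvalues of $N$ are at least $1/2$.

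\emph{The circuit is short.} Each $T_i$ has a fast $e^{4\delta}$-encoding, built from the data of its own level only. Each $C_{G_i}$ has a fast $2$-encoding by Lemma~\ref{lem:stored}. One application of the product rule gives a fast $2e^4$-encoding of $M_i$. Hence $N$ has a fast $O(\ell)$-encoding, and Fact~\ref{fact:qsvt}(c) gives a fast $1$-encoding of $N^+N$.
\end{proof}

\section{Electrical Flow States}\label{sec:flows}

Applying $\Pi_G$ to any unit flow from $s$ to $t$ gives $f_{s,t}$, but the amplitude is small unless the initial flow has energy close to $R_{s,t}$. In this section we build such flows for all pairs.

\begin{proposition}\label{prop:flow}
Let $G$ be an explicitly given connected graph with polynomially bounded weights. After classical preprocessing in time $\tO(m)$ we can produce, for any $s\neq t$ and in time $\tO(1)$, a fast $\tO(\sqrt{R_{s,t}})$-encoding of $f_{s,t}$.
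\end{proposition}

\subsection{Transports from Spectral Inequalities}

\begin{lemma}\label{lem:transport}
Let $G$ and $H$ have polynomially bounded weights and $z$ edges in total, and suppose that $L_H\preceq L_G$. For $\delta\in\Theta(1/\log n)$, we can build in time $\tO(z)$ a fast $e^{2\delta}$-encoding of a transport from $H$ to $G$.
\end{lemma}
\begin{proof}
Let $C=[\,C_G\;\;C_H\,]$ be the incidence matrix of the union. Theorem~\ref{thm:main} encodes its projector $\Pi=C^+C=[\,Y\;\;X\,]$, where $Y=C^+C_G$ and $X=C^+C_H$. From $L_H\preceq L_G$ we get $XX^T\preceq YY^T$. Since $XX^T+YY^T=\Pi$, we have $\Pi/2\preceq YY^T\preceq\Pi$. Lemma~\ref{lem:reroute} gives $T$ with $YT=X$. Multiplying by $C$ on the left gives $C_GT=C_H$.
\end{proof}

\subsection{Flows for a List of Pairs}

The Schur complement $\Sc(L,U)$ is the Laplacian on $U\subseteq V$ whose quadratic form at $x$ is the minimum of $y^TLy$ over all extensions $y$ of $x$. It is monotone in $L$, satisfies $\Sc(L,U)\preceq L$, and can be taken in stages. For two nodes $a,b$ it is a single edge of weight $1/R_{a,b}$. For a connected graph, a $\delta$-spectral approximation of $\Sc(L,U)$ with $\tO(|U|/\delta^2)$ edges can be computed in time $\tO(|E|+|V|/\delta^2)$~\cite{DKP17}.

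\begin{lemma}\label{lem:list}
Given $G$ as in Proposition~\ref{prop:flow} and a list of $\tO(n)$ pairs of distinct nodes, preprocessing in time $\tO(m)$ gives, for each listed pair $(a,b)$, a fast $O(\sqrt{R_{a,b}})$-encoding of a flow in $G$ with demand $\chi_a-\chi_b$.
\end{lemma}
\begin{proof}
Put the pairs at the leaves of a binary tree of depth $h\in\Theta(\log n)$, and let $\delta=1/(4h)$. For a non-root tree node $y$, let $U_y$ be the set of endpoints of the pairs below $y$. We assign $G$ to the root. Going down the tree, for each child $y$ of $x$ we compute a graph $H_y$ on $U_y$, with $\tO(|U_y|)$ edges, such that
\[
(1-\delta)^2\Sc(L_{H_x},U_y)\preceq L_{H_y}\preceq\Sc(L_{H_x},U_y).
\]
One factor $1-\delta$ pays for the approximate Schur complement. The other pays for deleting all edges of weight below $n^{-c}$, for a large constant $c$, which keeps the weights polynomially bounded. This is valid because all resistances remain $n^{O(1)}$, so the deleted edges satisfy $\sum_ew_eR_e\leq\delta$. By induction,
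\[
\tfrac12\Sc(L_G,U_y)\preceq L_{H_y}\preceq\Sc(L_G,U_y).
\]
Since $L_{H_y}\preceq L_{H_x}$, Lemma~\ref{lem:transport} gives a transport from $H_y$ to $H_x$. The work is $\tO(m)$ at the root and $\tO(n)$ at each other depth.

The graph at the leaf $(a,b)$ is a single edge $e$ of weight $w\geq1/(2R_{a,b})$. The flow $\ket e/\sqrt w$ has demand $\chi_a-\chi_b$. We apply to it the $h$ transports on the way to the root. Their costs add up to $\tO(1)$, and the normalization is $e^{2\delta h}/\sqrt w\in O(\sqrt{R_{a,b}})$.
\end{proof}

\subsection{Flows for All Pairs}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
By~\cite{SS11}, in time $\tO(m)$ we can find points $z_v\in\real^k$, with $k\in O(\log n)$, such that $R_{u,v}/2\leq\|z_u-z_v\|^2\leq2R_{u,v}$ for all $u,v$. We cover these points by randomly shifted grids. The distances between them lie within a range of $O(\log n)$ powers of two. For each such power $\rho$, draw $O(\log n)$ independent uniform shifts of the cubic grid of side $2\sqrt k\rho$. In each nonempty cell choose a node $c$, and list the pair $(v,c)$ for every other node $v$ in the cell. Apply Lemma~\ref{lem:list} to these $\tO(n)$ pairs.

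Suppose that $\rho/2<\|z_s-z_t\|\leq\rho$. One grid at this scale separates the two points with probability at most $\|z_s-z_t\|_1/(2\sqrt k\rho)\leq1/2$. So, with high probability, every pair shares a cell at its own scale, and we can find this cell in time $\tO(1)$. Its diameter is $2k\rho$, so its chosen node $c$ satisfies $R_{s,c},R_{t,c}\leq64k^2R_{s,t}$. Subtract the flow for $(t,c)$ from the flow for $(s,c)$, using the zero flow for $(c,c)$. This gives a fast $\tO(\sqrt{R_{s,t}})$-encoding of a flow with demand $\chi_s-\chi_t$. Multiplying by $\Pi_G$ gives $f_{s,t}$.
\end{proof}

\section{Sublinear Preprocessing}\label{sec:sub}

We now prove Theorem~\ref{thm:tradeoff}. An edge of $G$ is labeled and oriented as $(u,v)$ with $u<v$. If $K\geq m/4$ we can afford to read the graph, so until the final proof we assume $K<m/4$.

\subsection{A Sparse Graph of Hubs}

By~\cite[Theorem 1]{AdW20}, a $(1/2)$-spectral sparsifier with $\tO(n)$ edges can be found with high probability in time $\tO(\sqrt{mn})$. That algorithm only scales retained weights up, so they remain polynomially bounded.

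Let $G_1=G$. In round $j$ we compute such a sparsifier $H_j$ of $G_j$, with weighted degrees $d^j_u$, and cluster it using Fact~\ref{fact:exp}. An edge of $G_j$ of positive weight is \emph{captured} in round $j$ if its endpoints lie in the same cluster. We obtain $G_{j+1}$ by setting the weights of these edges to zero. A query to $G_{j+1}$ takes one query to $G$ and $\tO(1)$ lookups in the stored clusterings.

Every cut of $G_j$ has at most twice its weight in $H_j$. Summing over the clusters, the total weights satisfy
\[
w(G_{j+1})\leq2\cdot\tfrac16\,w(H_j)\leq\tfrac12\,w(G_j).
\]
After $r\in O(\log n)$ rounds, all edges of positive weight have been captured.

The \emph{hub graph} $\Sigma$ consists of $V$ and one new node, a hub, for each round $j$ and each cluster $S$ of that round. Each $u\in S$ is joined to this hub by an edge of weight $d^j_u$, labeled $(j,u)$ and oriented away from $u$. So $\Sigma$ has $\tO(n)$ edges, and it is connected because $G$ is. For an edge $e=(u,v)$ captured in round $j$, define
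\[
T\ket e=\sqrt{w_e/d^j_u}\,\ket{j,u}-\sqrt{w_e/d^j_v}\,\ket{j,v}.
\]
This routes $e$ through the hub shared by its endpoints, so $T$ is a transport from $G$ to $\Sigma$.

\begin{lemma}\label{lem:M}
The matrix $M=\Pi_\Sigma T$ has the same kernel as $C_G$, and its nonzero singular values are at least $1/\polylog(n)$.
\end{lemma}
\begin{proof}
We have $M=C_\Sigma^+C_G$, so $\ker C_G\subseteq\ker M$. Let $\beta=3r/(2\gamma)$. Minimizing over the values at the hubs and using~\eqref{eq:gap}, we get for all $x\in\real^V$ that
\[
x^T\Sc(L_\Sigma,V)\,x=\sum_{j,S}\min_c\sum_{u\in S}d^j_u(x_u-c)^2\leq\frac1\gamma\sum_jx^TL_{H_j}x\leq\beta\,x^TL_Gx.
\]
For a flow $f$ with demand $b=C_Gf$, it follows that
\[
\|Mf\|^2=b^TL_\Sigma^+b=\max_{x\in\real^V}\big(2b^Tx-x^T\Sc(L_\Sigma,V)x\big)\geq\frac{b^TL_G^+b}{\beta}=\frac{\|\Pi_Gf\|^2}\beta.\qedhere
\]
\end{proof}

\subsection{Encoding the Transport}

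\begin{lemma}\label{lem:T}
After further preprocessing in time $\tO(\sqrt{mK})$, the matrix $T$ has an $O(1)$-encoding. Its cost is $\tO(\sqrt{m/K})$ for sorted lists and $\tO(\sqrt{m/K}+\sqrt\Delta)$ for unsorted lists.
\end{lemma}
\begin{proof}
Let $p_{j,u,i}=w_e/d^j_u$ if the $i$-th edge $e$ in the list of $u$ is captured in round $j$, and let $p_{j,u,i}=0$ otherwise. This number can be computed in time $\tO(1)$. Since $H_j$ approximates the degrees of $G_j$, we have $\sum_ip_{j,u,i}\leq2$. Define
\[
\Lambda\ket{j,u}=\sum_i\sqrt{p_{j,u,i}}\ket{j,u,i},\qquad\text{so that }\|\Lambda\|\leq\sqrt2.
\]
Call an entry \emph{heavy} if $p_{j,u,i}\geq m/(Km_u)$. Each round has at most $\sum_u2Km_u/m=4K$ heavy entries, and repeated Grover search finds them all in time $\tO(\sqrt{mK})$. Lemma~\ref{lem:stored}, applied to the transpose, gives a fast $\sqrt2$-encoding of the heavy part of $\Lambda$.

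For the remaining part, prepare the uniform superposition over $i\in[m_u]$. Accept a non-heavy entry with amplitude $\sqrt{p_{j,u,i}Km_u/m}\leq1$, and reject a heavy one. This is a fast $\sqrt{m/K}$-encoding. Adding the two parts and applying Fact~\ref{fact:qsvt}(b) gives a $2$-encoding of $\Lambda$ of cost $\tO(\sqrt{m/K})$. Computing its rotation angles takes time $\tO((m/K)^{3/2})$, which is in $\tO(\sqrt{mK})$ because $m\leq n^2\leq K^2$.

It remains to relabel list positions as edges. Let $v$ be the $i$-th neighbor of $u$. Let $B_+$ map $\ket{j,u,i}$ to the edge between $u$ and $v$ if $u<v$ and this edge is captured in round $j$, and to zero otherwise. Define $B_-$ likewise for $u>v$. Then $T^T=(B_+-B_-)\Lambda$. To get a $1$-encoding of $B_\pm$, we query $v$, check the conditions, and erase $i$ and $j$ by recomputing them from $(u,v)$. The round $j$ follows from the stored clusterings. The position $i$ is found by binary search in a sorted list, and by exact Grover search for a unique item in time $\tO(\sqrt\Delta)$ otherwise.
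\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $q$ be the cost in Lemma~\ref{lem:T}. We apply Theorem~\ref{thm:main} and Proposition~\ref{prop:flow} to $\Sigma$, in time $\tO(n)$. Then $M$ has an $O(1)$-encoding of cost $\tO(q)$. By Lemma~\ref{lem:M} and Fact~\ref{fact:qsvt}(c), we get a $1$-encoding of $M^+M=\Pi_G$ and an $\tO(1)$-encoding of $M^+$, both of cost $\tO(q)$.

The vector $g=Mf_{s,t}=C_\Sigma^+(\chi_s-\chi_t)$ is the electrical flow from $s$ to $t$ in $\Sigma$. Its norm is $O(\sqrt{R_{s,t}})$, so Proposition~\ref{prop:flow} gives a fast $\tO(\sqrt{R_{s,t}})$-encoding of it. Hence $f_{s,t}=M^+g$ has an $\tO(\sqrt{R_{s,t}})$-encoding of cost $\tO(q)$. If $K\geq m/4$, we instead read $G$ and get the encodings of $\Pi_G$ and $f_{s,t}$ directly, with $q=1$.

Since $\|f_{s,t}\|=\sqrt{R_{s,t}}$, we obtain the flow state from $\tO(1)$ calls to this encoding. Amplitude estimation gives $R_{s,t}$ to relative error $\epsilon$ from $\tO(1/\epsilon)$ calls.
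\end{proof}

\section{Matching Lower Bounds}\label{sec:lb}

In each construction the edge set is fixed, and each edge has one of two possible weights. The bounds therefore hold for sorted and for unsorted lists. The graphs have at most $m$ edges, where $2n\leq m\leq\binom n2$, and can be padded with edges of weight zero.

\begin{fact}[\cite{Amb02}]\label{fact:adv}
Consider a relation between two disjoint sets of binary inputs, in which each $x$ in the first set has at least $\nu$ partners and each $y$ in the second has at least $\nu'$. Let $l_{x,e}$ be the number of partners of $x$ that differ from it at position $e$, and likewise $l_{y,e}$. Suppose that $l_{x,e}\,l_{y,e}\leq l$ whenever $x$ and $y$ are related and differ at $e$. Then distinguishing the sets with bounded error takes $\Omega(\sqrt{\nu\nu'/l})$ quantum queries.
\end{fact}

\subsection{Effective Resistance}

The next two claims give the lower bound of Theorem~\ref{thm:res}. The first hides a parity in a pair of paths, in the spirit of the connectivity lower bounds of~\cite{DHHM06}.

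\begin{claim}\label{cl:parity}
Approximating $R_{s,t}$ to relative error $1/10$ takes $\Omega(\sqrt{mn})$ queries.
\end{claim}
\begin{proof}
Let $d=\max\{1,\lfloor m/(16n)\rfloor\}$ and $r=d\lfloor n/(32d)\rfloor\in\Theta(n)$. Take nodes $u_{i,a}$ for $0\leq i\leq r$ and $a\in\{0,1\}$. Divide the \emph{links} $i=1,\dots,r$ into groups of $d$, and give each group its own pool of $2d$ \emph{connectors}. A connector $j$ is a pair of nodes $v_{j,0},v_{j,1}$. For each link $i$, join the four nodes $u_{i-1,a},u_{i,a}$ to all nodes in its pool. Attach further nodes as leaves until there are $n$ nodes. The graph is connected and has at most $16dr+n\leq m$ edges.

An input assigns to each link $i$ a bit $z_i$ and a connector $j$ from its pool, with no connector used twice. For both values of $a$, the two edges of the path $u_{i-1,a},\,v_{j,a},\,u_{i,a\oplus z_i}$ get weight $1$. All other edges get weight $n^{-10}$. Let $s=u_{0,0}$ and $t=u_{r,0}$. If $\sum_iz_i$ is even, a path of unit edges joins $s$ to $t$, and $R_{s,t}\leq n$. If it is odd, a cut of weight at most $n^{-8}$ separates them, and $R_{s,t}\geq n^8$.

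Relate two inputs if one arises from the other by moving one link to an unused connector and flipping its bit. Each input has $rd$ partners, all of the opposite parity. A unit edge changes in at most $d$ partners, because its link must be the one that moves. A light edge changes in at most $2$ partners, because it determines the new connector and leaves two choices for the link. Fact~\ref{fact:adv} gives $\Omega(rd/\sqrt{2d})=\Omega(\sqrt{mn})$.
\end{proof}

\begin{claim}\label{cl:count}
For $1/m\leq\epsilon\leq1/10$, approximating $R_{s,t}$ to relative error $\epsilon$ takes $\Omega(\sqrt{m/\epsilon})$ queries.
\end{claim}
\begin{proof}
Split the nodes evenly over two paths with edge weights $n^{10}$, one containing $s$ and the other $t$. Between the paths put $m'=\lfloor m/3\rfloor$ edges with weights in $\{0,1\}$. If $k'\geq1$ of them have weight $1$, then $1/k'\leq R_{s,t}\leq1/k'+n^{-9}$. The lower bound follows by contracting the paths, and the upper bound by sending current $1/k'$ over each unit edge. An $\epsilon$-approximation thus distinguishes $k'=k$ from $k'=k+1$, where $k=\lfloor1/(10\epsilon)\rfloor\leq m'/2$. This is a standard counting problem~\cite{NW99}. Relating inputs that differ in one edge gives the bound $\Omega(\sqrt{(m'-k)(k+1)})=\Omega(\sqrt{m/\epsilon})$.
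\end{proof}

This also shows that the tradeoff for resistances in Theorem~\ref{thm:tradeoff} is optimal for sorted lists. Suppose that preprocessing uses $P$ queries, with $\sqrt{mn}\leq P\in o(m)$, and that afterwards an $\epsilon$-approximation uses $Q/\epsilon$ queries for every $\epsilon\geq1/m$. Take $1/\epsilon=cP^2/m$ for a large constant $c$. Claim~\ref{cl:count} gives $P+Q/\epsilon\geq2P$, so $PQ\in\Omega(m)$.

\subsection{Eigenvalues}

We order eigenvalues as $\lambda_1\leq\lambda_2\leq\cdots$. The lower bound of Theorem~\ref{thm:spec} already holds for one of them.

\begin{claim}\label{cl:eig}
Let $n/m\leq\epsilon\leq1/10$ and $a=\lfloor n/4\rfloor$. Approximating $\lambda_a(L)$ to relative error $\epsilon$ takes $\Omega(\sqrt{mn/\epsilon})$ queries.
\end{claim}
\begin{proof}
Let $h=\lfloor n/2\rfloor$, $d=\lfloor m/n\rfloor$ and $k=\lfloor1/(10\epsilon)\rfloor\leq d/2$. The graph has $h$ \emph{outer} nodes, and a path with edge weights $n^{10}$ on the other nodes. Each outer node has $d$ edges to distinct path nodes, with weights in $\{0,1\}$ that sum to $k$ or $k+1$. Let $D$ be the diagonal matrix of these sums.

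Delete the row and column of one path node from $L$ and from the Laplacian of the path, and call the results $L'$ and $L'_0$. Consider a vector $x$ that vanishes at this node, and let $\mathcal E$ be the quadratic form of the path at $x$. Every path node $v$ has $x_v^2\leq n^{-9}\mathcal E$. In particular, all eigenvalues of $L'_0$ are at least $n^8$. With $\xi=n^{-3}$ we have $|(x_u-x_v)^2-x_u^2|\leq\xi x_u^2+2x_v^2/\xi$. Summing over the unit edges and using $2mn^{-9}/\xi\leq\xi$, we find
\[
(1-\xi)(D\oplus L'_0)\preceq L'\preceq(1+\xi)(D\oplus L'_0).
\]
Now use interlacing. If exactly $a$ outer nodes have degree $k$, then $\lambda_a(L)\leq\lambda_a(L')\leq(1+\xi)k$. If exactly $a-2$ do, then $\lambda_a(L)\geq\lambda_{a-1}(L')\geq(1-\xi)(k+1)$. An $\epsilon$-approximation distinguishes these cases.

Relate an input of the first kind to one of the second if the latter arises by raising one zero weight at each of two nodes of degree $k$. With $b=h-a+2$, Fact~\ref{fact:adv} applies with
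\[
\nu=\binom a2(d-k)^2,\qquad\nu'=\binom b2(k+1)^2,\qquad l=(a-1)(d-k)\cdot(b-1)(k+1).
\]
It gives $\Omega(\sqrt{ab(d-k)(k+1)})=\Omega(\sqrt{mn/\epsilon})$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Inverting SDD Matrices}

A symmetric matrix $A$ is SDD if $A_{uu}\geq\sum_{v\neq u}|A_{uv}|$ for all $u$. Call $C$ a \emph{signed incidence matrix} if each of its columns has the form $a\chi_u$ or $a(\chi_u-\theta\chi_v)$, with $a>0$ and $\theta\in\{+1,-1\}$. Every SDD matrix equals $CC^T$ for such a $C$. It has one column for each nonzero $A_{uv}$ with $u<v$, and one for each row in which the inequality is strict. Gremban's double cover~\cite{Gre96} extends Theorem~\ref{thm:main} to these matrices.

\begin{lemma}\label{lem:signed}
Let $C$ be a signed incidence matrix with $O(m)$ columns and polynomially bounded coefficients $a$. In time $\tO(m)$ we can build a fast $1$-encoding of $C^+C$. The nonzero eigenvalues of $CC^T$ are at least $n^{-O(1)}$.
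\end{lemma}
\begin{proof}
We define a graph $\hat G$ with nodes $u^+,u^-$ for each $u$, and two isometries $U$ and $W$. Let $U\ket u=(\ket{u^+}-\ket{u^-})/\sqrt2$. For a column $c=a(\chi_u-\theta\chi_v)$, add edges $e'=(u^+,v^\theta)$ and $e''=(u^-,v^{-\theta})$ of weight $a^2$, and set $W\ket c=(\ket{e'}-\ket{e''})/\sqrt2$. For a column $c=a\chi_u$, add an edge $e=(u^+,u^-)$ of weight $a^2/2$, and set $W\ket c=\ket e$. Checking each column gives $C_{\hat G}W=UC$ and $C_{\hat G}^TU=WC^T$. Hence $L_{\hat G}U=UCC^T$, which gives the eigenvalue bound and
\[
W^T\Pi_{\hat G}W=C^TU^TL_{\hat G}^+UC=C^T(CC^T)^+C=C^+C.
\]
Theorem~\ref{thm:main} encodes $\Pi_{\hat G}$, and Lemma~\ref{lem:stored} gives a fast $1$-encoding of $W^T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdd}]
\emph{Resolvent.} Write $A=C_AC_A^T$ and apply Lemma~\ref{lem:signed} to $C=[\,C_A\;\;\sqrt\sigma I\,]$. The last $n\times n$ diagonal block of $C^+C=C^T(\sigma I+A)^{-1}C$ is $X=\sigma(\sigma I+A)^{-1}$.

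\emph{Pseudoinverse.} Let $\lambda=1/\|A^+\|$. The power method for $A^+$, with $O(\log n)$ calls to the solver of~\cite{ST14}, finds some $\sigma\in[\lambda/4,\lambda]$ in time $\tO(m)$. For this $\sigma$, the nonzero eigenvalues of $I-X$ are at least $1/2$, and $\sigma A^+=(I-X)^+X$. Fact~\ref{fact:qsvt} gives a fast $O(1/\sigma)$-encoding of $A^+$.

\emph{Heat kernel.} For every $k$ there is a polynomial $p$ of degree at most $k$, computable in time polynomial in $k$, such that $|e^{-z}-p(k/(k+z))|\in O(k2^{-k})$ uniformly in $z\geq0$~\cite{SSV75,SV14}. Take $k\in\Theta(\log n)$ and apply the resolvent construction to $\tau A$ with $\sigma=k$. Then $X=Y^TY$, where $Y$ consists of the last $n$ columns of the projector $C^+C$. Since $|p|\leq2$ on $[0,1]$, Fact~\ref{fact:qsvt}(d) gives a fast $2$-encoding of $p(X)$, which is inverse-polynomially close to $e^{-\tau A}$.
\end{proof}

The same method handles matrices that are only locally comparable to SDD matrices.

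\begin{corollary}\label{cor:fem}
Let $A=\sum_{j=1}^mA_j$ be an $n\times n$ matrix, with $m\geq n$, where each $A_j$ is symmetric and supported on $O(1)$ coordinates. Suppose that we are given the $A_j$, and SDD matrices $B_j$ with $O(\log n)$-bit entries such that $B_j\preceq A_j\preceq\kappa_0B_j$ for a constant $\kappa_0$. Then preprocessing in time $\tO(m)$ gives, with high probability, a fast $O(\|A^+\|)$-encoding of $A^+$.
\end{corollary}
\begin{proof}
Write $B_j=C_jC_j^T$ and let $S_j=C_j^+A_j(C_j^+)^T+I-C_j^+C_j$. Then $A_j=C_jS_jC_j^T$ and $I\preceq S_j\preceq\kappa_0I$. The power method on $(\sum_jB_j)^+$ finds $\sigma\leq1/\|A^+\|$ within a constant factor of this bound. Let $C=[\,C_1\cdots C_m\;\;\sqrt\sigma I\,]$, $S=S_1\oplus\cdots\oplus S_m\oplus I$ and $\Pi=C^+C$, so that $CSC^T=\sigma I+A$. By Lemmas~\ref{lem:stored} and~\ref{lem:signed}, the matrix $\Pi S\Pi$ has a fast $O(1)$-encoding, and its nonzero eigenvalues are at least $1$. Its pseudoinverse is $C^T(CSC^T)^{-1}C$, whose last diagonal block is $X=\sigma(\sigma I+A)^{-1}$. We conclude with $\sigma A^+=(I-X)^+X$ as before.
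\end{proof}

For example, consider linear finite elements for $-\nabla\cdot(\theta\nabla u)=g$ on a shape-regular simplicial mesh in fixed dimension. Let the scalar coefficient $\theta$ be constant on each element, and let $\theta$ and the element sizes be polynomially bounded. Each element matrix is within a constant factor of a multiple of a clique Laplacian, or of a principal submatrix of one at a Dirichlet boundary (see~\cite{BHV08}). The constant depends only on the shape regularity, so the corollary applies even when $\theta$ jumps by polynomial factors.

\subsection{A Single Effective Resistance}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
For sorted lists, apply Theorem~\ref{thm:tradeoff} with $K=\max\{n,1/\epsilon\}$. The total time is $\tO(\sqrt{mK}+\sqrt{m/K}/\epsilon)=\tO(\sqrt{mK})$. For unsorted lists take $K=n$. Since $m/n$ and $\Delta$ are at most $n$, the time is $\tO(\sqrt{mn}+\sqrt n/\epsilon)$, which is $\tO(\sqrt{mn})$ for $\epsilon\geq1/\sqrt m$. Claims~\ref{cl:parity} and~\ref{cl:count} give the lower bound.
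\end{proof}

\subsection{The Laplacian Spectrum}

Phase estimation on $L$ has additive error, which is too coarse for small eigenvalues. Resolvents let us work at the scale of each eigenvalue. To recover the multiplicities we use multidimensional amplitude estimation.

\begin{fact}[\cite{vA21}]\label{fact:multi}
Suppose that measuring one register after a unitary on $\tO(1)$ qubits gives a distribution on $J$ outcomes. With high probability, all $J$ probabilities can be estimated to additive error $\eta$ using $\tO(1/\eta)$ calls to the unitary and its inverse, $\tO(J/\eta)$ further gates and $\tO(J)$ qubits.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
First assume sorted lists, and let $K=\min\{m,n/\epsilon\}$ and $q=\sqrt{m/K}$. The nonzero eigenvalues of $L$ lie in a known interval $[\lambda_-,\lambda_+]$ with $\lambda_+/\lambda_-\leq n^{O(1)}$. Let $\sigma$ range over $O(\log n)$ consecutive powers of two, from below $\lambda_-/8$ to above $\lambda_+$. Form $G_\sigma$ by joining a new node to all nodes of $G$ with weight $\sigma$. The block of $\Pi_{G_\sigma}$ on the new edges is $X_\sigma=\sigma(\sigma I+L)^{-1}$. By Theorem~\ref{thm:tradeoff}, preprocessing in total time $\tO(\sqrt{mK})$ gives $1$-encodings of cost $\tO(q)$ of all $X_\sigma$.

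\emph{Measuring one eigenvalue.} An eigenvector of $L$ with eigenvalue $\lambda$ is an eigenvector of each $X_\sigma$, with eigenvalue $x_\sigma=\sigma/(\sigma+\lambda)$. Using phase estimation on $e^{iX_\sigma}$ and taking medians, we estimate all $x_\sigma$ to additive error $\epsilon/100$, with failure probability at most $n^{-2}$, in time $\tO(q/\epsilon)$. Select the smallest $\sigma$ whose estimate $\tilde x$ is at least $1/3$. This is the first value of $\sigma$ exactly when $\lambda=0$, and in that case we output $0$. Otherwise $x_\sigma>0.32$ and $x_{\sigma/2}<0.35$, which implies $x_\sigma<0.52$. On $[0.31,0.53]$ the derivative of $\ln(1/x-1)$ has absolute value at most $5$. So $\sigma(1/\tilde x-1)$ is within a factor $e^{\epsilon/20}$ of $\lambda$. We round it, on a logarithmic scale, to a power of $\zeta=e^{\epsilon/10}$. The output is within a factor $\zeta$ of $\lambda$, and we may restrict it to a fixed grid of $J\in\tO(1/\epsilon)$ values, consisting of $0$ and consecutive powers of $\zeta$.

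\emph{Counting.} Run this procedure coherently on one half of a maximally entangled state on $\real^V\otimes\real^V$. Let $F(\mu)$ be $n$ times the probability of an output at most $\mu$, and let $N(\mu)$ be the number of eigenvalues at most $\mu$. Then
\[
N(\mu/\zeta)-0.1\leq F(\mu)\leq N(\zeta\mu)+0.1.
\]
For each of the $O(\log J)$ partitions of the grid into dyadic intervals of equal length, apply Fact~\ref{fact:multi} with $\eta\in\Theta(1/(n\log J))$. Every initial segment of the grid is a union of $O(\log J)$ dyadic intervals. We thus obtain $\tilde F$ with $|\tilde F-F|\leq0.1$ on the whole grid.

For each $i$, output the smallest grid value $\hat\lambda_i$ with $\tilde F(\hat\lambda_i)\geq i-1/2$. Then $N(\zeta\hat\lambda_i)\geq i-0.7$. As $N$ is an integer, this gives $\lambda_i\leq\zeta\hat\lambda_i$. Conversely, the smallest grid value $\mu\geq\zeta\lambda_i$ has $\tilde F(\mu)\geq i-0.2$, so $\hat\lambda_i\leq\zeta^2\lambda_i$. Hence $\hat\lambda_i$ has relative error at most $\epsilon$. The total time is
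\[
\tO\big(\sqrt{mK}+nq/\epsilon\big)=\tO\big(\sqrt{mn/\epsilon}+n/\epsilon\big).
\]

For unsorted lists and $\epsilon\geq\sqrt{n/m}$, we first compute an $(\epsilon/3)$-spectral sparsifier in time $\tO(\sqrt{mn}/\epsilon)$~\cite{AdW20}, or read the graph if $\epsilon/3<\sqrt{n/m}$. This preserves every eigenvalue up to relative error $\epsilon/3$. We sort the resulting $\tO(n/\epsilon^2)$ edges and run the algorithm above with error $\epsilon/3$, in time $\tO(n/\epsilon^2)\subseteq\tO(\sqrt{mn}/\epsilon)$. Claim~\ref{cl:eig} gives the lower bound.
\end{proof}

\end{document}
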